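# Sharp limits of bias-reduced and variance-corrected Gaussian inference about extreme expectiles near the infinite-mean boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian confidence intervals for extreme expectiles are built, on the logarithmic scale, from a bias-reduced estimator and a corrected standard error. We determine how accurate they can be made, simultaneously at all nominal levels, when the tail index $\gamma$ is close to 1. The tail is assumed to be Pareto, up to a negligible error, over the range of the $k$ largest observations, and $1-\gamma=\eta/\sqrt k$. The sample size tends to infinity first, and then $\eta$ does.

The power series corrections of Daouia, Stupfler and Usseglio-Carleve leave a coverage error of order at least $\eta^{-2}$ at every fixed truncation order. For every $c<1/2$, we construct randomized Gaussian intervals with error at most $\exp(-c\eta^2)$ and standard error within a constant factor of the delta-method one. No Gaussian method whose standard error is bounded in probability attains any $c>1/2$. If a bound $\eta\ge h$ is known and standard errors are capped at a fixed constant, the minimax error is instead $\exp(-(\pi^2/8+o(1))h^2)$ as $h\to\infty$.

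**Keywords:** Coverage error, Expectiles, Extreme values, Heavy tails, Minimax lower bound, Variance correction

## 1 Introduction

Expectiles (Newey and Powell, 1987) are attractive in risk management because they give risk measures that are both coherent and elicitable (Ziegel, 2016). The expectile $\xi_\tau$ of a loss $Y$ solves
$$\tau\,\mathbb E(Y-\xi_\tau)_+=(1-\tau)\,\mathbb E(\xi_\tau-Y)_+ .\tag{1.1}$$
It requires a finite mean, and for a Pareto tail it diverges as the tail index $\gamma$ increases to 1.

Estimators of extreme expectiles were introduced by Daouia et al. (2018). Padoan and Stupfler (2022) adjusted the associated confidence intervals, and Girard et al. (2022) reduced the bias of the estimators. Daouia et al. (2023) combined bias reduction with a detailed variance correction. Their quantile-based interval is asymptotically exact, under second-order conditions, for each fixed $\gamma<1$. It relies on a truncated power series designed for values of $\gamma$ near 1. Such values occur in practice: in their cyber risk application, $\sqrt k(1-\widehat\gamma)$ ranges from 1.6 to 7.2, where $\widehat\gamma$ is the Hill estimator based on $k$ observations.

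The present paper determines how far this programme can be taken. We allow any estimator and any standard error, and keep only the Gaussian form of the intervals. We work in a near-Pareto model with $\sqrt k(1-\gamma)\to\eta$, and measure the limiting coverage error uniformly over nominal levels. For large $\eta$ we obtain three results.

- The power series corrections leave an error of order at least $\eta^{-2}$. At a given level, its leading term is the same for every truncation order.
- Among methods whose standard error is bounded in probability, an error $\exp(-c\eta^2)$ is attainable for $c<1/2$ and unattainable for $c>1/2$.
- If $\eta\ge h$ is known and standard errors are capped, the minimax exponent is $\pi^2/8$. The coverage error is then far smaller, at $\eta=h$, than the probability that $\widehat\gamma$ exceeds 1.

Both constructions use auxiliary randomization.

The closest impossibility results are those of Gleser and Hwang (1987) and Dufour (1997). Their argument rules out uniformly valid bounded intervals when $\eta$ may approach 0, but does not apply when $\eta\ge h$. Our bounds show that the singularity at $\gamma=1$ limits Gaussian inference even when the model excludes it. Worst-case coverage error was studied by Hall and Jing (1995) and, for a specified family of Wald intervals, by Calonico et al. (2020). For heavy tails, Cheng and Peng (2001) and Haeusler and Segers (2007) expand the coverage of particular intervals. The limitations found by Drees (2001) and Sasaki and Wang (2022) come from departures from the Pareto model, which play no role in our lower bounds. We are not aware of earlier sharp coverage exponents over all Gaussian methods.

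Several tools are borrowed. Adding imaginary noise to remove bias goes back at least to Stefanski (1989). Andrews and Armstrong (2017) study unbiased estimation in a related Gaussian experiment with a positive mean. Turning signed kernels into Markov kernels appears in Lou et al. (2024), and duality is combined with complex analysis in Polyanskiy and Wu (2019). We also use Gaussian data splitting; see Rasines and Young (2023).

Section 2 sets out the framework, and Section 3 examines the existing corrections. Sections 4 and 5 give the optimal exponents without and with a known bound on $\gamma$. Section 6 discusses their scope. Appendix A contains the calculations behind our constructions, and Appendix B the remaining proofs.

## 2 Statistical framework and inferential problem

Let $Y_1,\dots,Y_n$ be independent nonnegative losses with distribution $F$ and order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. The target is $\xi=\xi_{1-p}$, where $p=p_n$. Fix $\gamma_0\in(0,1)$, take integers $k=k_n$, and put $L=\log(k/(np))$. We assume throughout that
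$$k\to\infty,\qquad k/n\to0,\qquad L/\sqrt k\to0,\qquad \sqrt k\,e^{-\gamma_0L}\to0 .\tag{2.1}$$
The last condition makes the effect of $\mathbb E(Y)$ on $\xi$ negligible. It is automatic if $np$ is bounded and $\gamma_0>1/2$.

Let $k'=k+k^{2/3}$, and let $\delta_n\ge0$ satisfy $\sqrt k\,\delta_n\to0$. The model $\mathcal F_n$ consists of the distributions on $[0,\infty)$ such that, for some $u>0$ and $\gamma\in[\gamma_0,1)$, one has $1-F(u)=k'/n$ and $F$ has density
$$\frac{k'}{n\gamma u}\Big(\frac yu\Big)^{-1/\gamma-1}(1+r(y)),\qquad |r(y)|\le\delta_n,$$
on $(u,\infty)$. The distribution below $u$ is arbitrary. The condition on $\delta_n$ is a uniform, density-level counterpart of the usual assumption $\sqrt kA(n/k)\to0$.

For $\eta\in(0,\infty]$, an *$\eta$-sequence* is a sequence $F_n\in\mathcal F_n$ with $\eta_n:=\sqrt k(1-\gamma(F_n))\to\eta$. Our lower bounds only use the distributions $F_{n,\eta}$ with $u=1$, $r=0$, $\gamma=1-\eta/\sqrt k$ and constant density on $[0,1]$. We write $\mathbb P_{n,\eta}$ for the corresponding probability.

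A *Gaussian method* is a sequence of pairs $(\widehat\xi_n,\widehat\sigma_n)$ of positive, finite statistics. They may depend on the whole sample and on auxiliary randomization. The method reports the intervals
$$I_n(\alpha)=\big[\widehat\xi_n\exp(\pm z_{1-\alpha/2}\,\widehat\sigma_n)\big],\qquad 0<\alpha<1,$$
where $z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$ and $\Phi$ is the standard Gaussian distribution function. With $T_n=\log(\widehat\xi_n/\xi)/\widehat\sigma_n$, its two-sided and one-sided coverage errors are
$$\Delta_n(F)=\sup_\alpha\big|\mathbb P_F(\xi\in I_n(\alpha))-(1-\alpha)\big|,\qquad \Delta_n^*(F)=\sup_z\big|\mathbb P_F(T_n\le z)-\Phi(z)\big| .$$
We set
$$e(\eta)=\sup_{\eta\text{-sequences}}\ \limsup_{n\to\infty}\Delta_n(F_n),\qquad E(h)=\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_n:\ \gamma\le1-h/\sqrt k}\Delta_n(F),$$
and define $e^*$ and $E^*$ from $\Delta_n^*$ in the same way. Note that $\Delta_n\le2\Delta_n^*$. Our two theorems bound the two-sided error from below and the one-sided error from above, so their exponents apply to both criteria.

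Finally, let
$$\widehat\gamma=\frac1k\sum_{i=1}^k\log\frac{Y_{n-i+1,n}}{Y_{n-k,n}},\qquad X_n=\sqrt k(1-\widehat\gamma).$$
Along an $\eta$-sequence with $\eta<\infty$, Lemma 5 below gives
$$X_n\to\mathcal N(\eta,1),\qquad \log\xi=\log Y_{n-k,n}+L+\tfrac12\log k-\log\eta+o_{\mathbb P}(1).\tag{2.2}$$
The underlying problem is therefore Gaussian inference about $\log\eta$ from one observation $X\sim\mathcal N(\eta,1)$. The delta-method standard error in that problem is $1/\eta$.

## 3 Inference based on power series corrections

Write $\phi(\gamma)=-\gamma\log(\gamma^{-1}-1)$ and $\widetilde\xi^\star=Y_{n-k,n}\exp(\widehat\gamma L+\phi(\widehat\gamma))$. We call *series method* the interval of Daouia et al. (2023, Section 4) with a fixed truncation order $J\ge1$. We set its second-order coefficient $\overline b$ to 0, since second-order bias is negligible in $\mathcal F_n$. With $\overline Y_n$ the sample mean, the method is then
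$$\widehat\xi_n=\widetilde\xi^\star\Big(\frac{1-\overline Y_n/\widetilde\xi^\star}{1-2p}\Big)^{-\widehat\gamma},\qquad k\widehat\sigma_n^2=a_1^2\widehat\gamma^2+2a_1a_2\widehat V_{12}(J)+a_2^2\widehat V_{22}(J).$$
By their Equations (B16) and (B17), $a_1/L$ and $a_2$ tend to 1 when $\overline Y_n/\widetilde\xi^\star\to0$.

To obtain $V_{12}(J)$ and $V_{22}(J)$, expand $\sqrt k\{\phi(\gamma+\gamma Z/\sqrt k)-\phi(\gamma)\}$ formally in powers of a standard Gaussian $Z$. Then $V_{12}(J)$ is its covariance with $\gamma Z$, and $V_{22}(J)$ is $\gamma^2$ plus its variance, both truncated at order $k^{-J}$. Hats denote evaluation at $\widehat\gamma$. Any convention may be used where these formulas are undefined.

**Proposition 1.** *Assume (2.1) and consider the series method, with any fixed $J\ge1$.*

*(i) One has $e^*(\infty)=0$.*

*(ii) Fix $\alpha$ and put $z=z_{1-\alpha/2}$. Along any $\eta$-sequence with $\eta<\infty$, every limit point of $\mathbb P(\xi\in I_n(\alpha))$ equals*
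$$1-\alpha+\frac{2\Phi'(z)}{\eta^2}\Big(\frac{5z}4+\frac{2z^3}3-\frac{z^5}8\Big)+O(\eta^{-3})\qquad\text{as }\eta\to\infty .$$

Increasing $J$ thus leaves the leading error unchanged. For one-sided coverage, a polynomial barrier holds for every deterministic correction whose confidence bounds increase with the Hill estimate.

**Proposition 2.** *Assume (2.1) and let $h$ be large enough. Suppose that $\widehat\xi_n=Y_{n-k,n}\exp(g_n(X_n))$ and $\widehat\sigma_n=s_n(X_n)$, where $g_n+zs_n$ is nonrandom and nonincreasing on $[h,3h]$ for $z=-1,0,1$. Then $E^*(h)\ge1/(40h)$.*

## 4 Optimal Gaussian inference without a bound on the tail index

To go further, we correct the whole distribution of the estimator. Given $X\sim\mathcal N(\eta,1)$ and $\sigma>0$, we want to draw a variable $A$ whose distribution is nearly $\mathcal N(\log\eta,\sigma^2)$. For $\operatorname{Re}\zeta>0$ and $x>0$, put
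$$f_y(\zeta)=\frac1{\sigma\sqrt{2\pi}}\exp\Big(-\frac{(y-\log\zeta)^2}{2\sigma^2}\Big),\qquad \kappa_\sigma(x,y)=\mathbb E f_y(x+iV),\quad V\sim\mathcal N(0,1).\tag{4.1}$$
The function $\kappa_\sigma(x,\cdot)$ is real and integrates to 1. Let $K_\sigma(x,\cdot)$ be the distribution whose density is proportional to its positive part. For $x\le0$, let $K_\sigma(x,\cdot)=\mathcal N(0,\sigma^2)$.

To choose $\sigma$ from the data, draw an independent standard Gaussian $Z'$ and form the independent variables
$$X'=X+\lambda Z',\qquad X''=X-Z'/\lambda .\tag{4.2}$$
With $\nu=(1+\lambda^{-2})^{1/2}$, set
$$S=\frac{M'}{\max(1,X')},\qquad A-\log\nu\sim K_S(X''/\nu,\cdot).\tag{4.3}$$
Here $\lambda$ and $M'$ are large constants. In view of (2.2), we apply this construction to $X=X_n$ and take
$$\widehat\xi_n=Y_{n-k,n}\sqrt k\,e^{L-A},\qquad\widehat\sigma_n=S.\tag{4.4}$$
When $X_n$ is very large we switch to the series method, as specified in Lemma 6.

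**Theorem 1.** *Assume (2.1).*

*(i) Every Gaussian method with $\widehat\sigma_n=O_{\mathbb P}(1)$ under $\mathbb P_{n,1}$ satisfies*
$$\limsup_{\eta\to\infty}\eta^{-2}\log e(\eta)\ge-\tfrac12 .$$
*Moreover, $E(h)>0$ for every $h>0$.*

*(ii) For every $c\in(0,1/2)$, the above construction can be tuned so that $\widehat\sigma_n$ is bounded, $e^*(\infty)=0$ and*
$$e^*(\eta)\le\exp(-c\eta^2)\quad\text{for all large }\eta .$$
*For some $M=M(c)$, along $\eta$-sequences, $\liminf_n\mathbb P(\widehat\sigma_n\le M/\eta)\to1$ as $\eta\to\infty$. If $\gamma$ stays away from 1, the method coincides with the series method with probability tending to 1.*

*(iii) Let $c>0$. Suppose that a Gaussian method satisfies $e(\eta)\le\exp(-c\eta^2)$ and $\liminf_n\mathbb P_{n,\eta}(\widehat\sigma_n\le M/\eta)\ge1/2$ for all large $\eta$. Then*
$$M\ge\Big(1+\frac1{\sqrt{2c}}\Big)\log\big(1+\sqrt{2c}\big)>1 .$$

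By Proposition 1(i), Gaussian inference can be uniformly exact over $\gamma\le1-h_n/\sqrt k$ if $h_n\to\infty$. Part (i) shows that no fixed $h$ suffices. The critical exponent $1/2$ is that of $\mathbb P(\widehat\gamma\ge1)\to\Phi(-\eta)$. Part (iii) shows that some inflation of the standard error is necessary, and its bound tends to $2\log2$ as $c\uparrow1/2$.

The condition on $\widehat\sigma_n$ in (i) cannot be dropped. Adding independent Gaussian noise of rapidly diverging variance to $\log\widehat\xi_n$ gives asymptotically exact but useless intervals.

## 5 Optimal Gaussian inference with a known bound on the tail index

Suppose now that $\gamma\le1-h/\sqrt k$ is known. The error made by (4.1) on the event $\{X\le0\}$ can then be largely cancelled, for all $\eta\ge h$, by an exponentially small modification of the kernel. Lemmas 3 and 4 construct this modification.

The lower bounds come from the function $\eta\mapsto\mathbb E(T_n^2)-1$. After truncation, its limit is a quadratic polynomial in $\log\eta$ whose coefficients are entire functions of $\eta$. The leading coefficient is the mean of $\widehat\sigma_n^{-2}$. Accurate coverage makes this polynomial small for $\eta\ge h$. If it is too small, it remains small when continued around the branch point $\eta=0$, and this forces its leading coefficient to be small. The constant $\pi^2/8$ is the threshold at which the smallness reaches the branch point.

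**Theorem 2.** *Assume (2.1).*

*(i) Let $c>\pi^2/8$, and let $\overline S(h)\ge1$ satisfy $\log\overline S(h)=o(h^2)$. For all large $h$, every Gaussian method with $\widehat\sigma_n\le\overline S(h)$ has $E(h)>\exp(-ch^2)$.*

*(ii) Let $0<c<\pi^2/8$. There is $M=M(c)$ such that, for all large $h$, some Gaussian method with $\widehat\sigma_n\le M/h$ has $E^*(h)\le\exp(-ch^2)$. If $\gamma$ stays away from 1, it coincides with the series method with probability tending to 1.*

*In particular, for every fixed $\overline S>0$,*
$$\inf_{\widehat\sigma_n\le\overline S}E(h)=\exp\Big(-\Big(\frac{\pi^2}8+o(1)\Big)h^2\Big)\qquad\text{as }h\to\infty .$$

By Theorem 1(i), no single method attains this rate for all $h$. Knowing the bound multiplies the optimal exponent by $\pi^2/4$.

## 6 Discussion

The obstruction comes from using one center and one standard error for all nominal levels. At a single level, every compact interval in $(0,\infty)$ has the Gaussian form. Transforming $[X_n\pm z_{1-\alpha/2}]\cap(0,\infty)$ through (2.2) gives asymptotically exact confidence sets at every level for finite $\eta$, but these sets can be unbounded or empty.

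The exponents are sharp only in the iterated limit $n\to\infty$, then $\eta$ or $h\to\infty$. We have not determined the smallest possible factor $M$. Our constants are not optimized, and we make no claim about the finite-sample performance of the constructions.

## Appendix A Detailed calculations for the construction of the intervals

Throughout, $Z$ and $V$ are independent standard Gaussian variables, and $\|g\|_D=\sup_D|g|$. We repeatedly use *harmonic majorization*: a subharmonic function that is bounded above is at most the integral of its boundary bounds against harmonic measure, and finitely many boundary points may be ignored (Ransford, 1995, Sections 3.6 and 4.3).

### A.1 The explicit kernel

**Lemma 1.** *Let $b\in(0,1]$. Let $\Theta$ be analytic near $\{|\operatorname{Re}u|\le b,\ |\operatorname{Im}u|\le2\}$, real on the real axis, and bounded by $\varepsilon$ on this rectangle. If $\varepsilon$ is small enough and $N$ is large enough, depending only on $b$, then*
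$$\mathbb E\big[e^{N\Theta(iV/\sqrt N)};\,|V|\le\sqrt N\big]\ge\tfrac12e^{-\varepsilon N}.$$

*Proof.* The expectation is real by symmetry. It equals $\sqrt{N/(2\pi)}\int_{-1}^1e^{NH(it)}dt$, where $H(u)=u^2/2+\Theta(u)$. By Cauchy's estimates, the first three derivatives of $\Theta$ are $O(\varepsilon)$ on $\{|\operatorname{Re}u|\le b/2,\ |\operatorname{Im}u|\le1\}$. Hence $H$ has a real critical point $u_0=O(\varepsilon)$, with $H(u_0)\ge-\varepsilon$ and $H''(u_0)=1+O(\varepsilon)$.

Move the segment of integration to $u_0+i[-1,1]$. On the two connecting segments, $\operatorname{Re}H\le-1/3$. On the new segment,
$$H(u_0+it)=H(u_0)-H''(u_0)t^2/2+O(\varepsilon|t|^3).$$
Substituting $t=s/\sqrt N$ shows that the expectation is
$$e^{NH(u_0)}\{H''(u_0)^{-1/2}+O(N^{-1/2})\}+O(\sqrt Ne^{-N/3}),$$
which proves the claim. □

**Lemma 2.** *For every $c\in(0,1/2)$ there is $M$ with the following property. If $\eta\ge M\max(1,1/\sigma)$, $X\sim\mathcal N(\eta,1)$ and $A\sim K_\sigma(X,\cdot)$, then the law of $A$ is within $e^{-c\eta^2}$ of $\mathcal N(\log\eta,\sigma^2)$ in total variation.*

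*Proof.* Choose $\delta\in(0,1)$ with $(1-\delta)^2/2>c$. Put $Q=2/\delta$ and $\Gamma=\exp(\pi^2/(8\sigma^2))$. Then
$$|f_y(\zeta)|\le\Gamma f_y(|\zeta|)\qquad\text{for }\operatorname{Re}\zeta>0.\tag{A1}$$
Let $x\ge\delta\eta$, so that $x\ge\delta M$ and $\sigma x\ge\delta M$.

We first show that $\kappa_\sigma(x,y)>0$ if $|y-\log x|\le Q\sigma x$. Take $N=4Q^2x^2$, $b=1/(4Q)$ and
$$N\Theta(u)=\frac{(y-\log x)\log(1+2Qu)}{\sigma^2}-\frac{\log^2(1+2Qu)}{2\sigma^2}.$$
Then $f_y(x+iV)=f_y(x)e^{N\Theta(iV/\sqrt N)}$, and $|\Theta|\le C_Q/(\sigma x)$ on the rectangle of Lemma 1. For large $M$, that lemma applies with $\varepsilon\le1/8$. The event $\{|V|\le2Qx\}$ therefore contributes at least $e^{-Q^2x^2}/(2\sigma\sqrt{2\pi})$ to $\kappa_\sigma(x,y)$. By (A1), its complement contributes at most $\Gamma e^{-2Q^2x^2}/(\sigma\sqrt{2\pi})$ in modulus. This is smaller for large $M$, since $\log\Gamma\le\pi^2x^2/(8\delta^2M^2)$.

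By (A1) again, the negative part of $\kappa_\sigma(x,\cdot)$ has mass at most
$$\Gamma\Big\{\mathbb P(|V|>Qx)+\mathbb P\big(|Z|>Qx-\sigma^{-1}\log\sqrt{1+Q^2}\big)\Big\}\le e^{-Q^2x^2/4}\le e^{-\eta^2}.$$
Thus $K_\sigma(x,\cdot)$ and $\kappa_\sigma(x,\cdot)$ differ by at most $2e^{-\eta^2}$ in $L^1$.

Finally, write $X=\eta+Z$. The event $\mathcal D=\{|Z+iV|\le(1-\delta)\eta\}$ has probability $1-e^{-(1-\delta)^2\eta^2/2}$. Rotation invariance and the mean value property give
$$\mathbb E[f_y(\eta+Z+iV);\mathcal D]=f_y(\eta)\,\mathbb P(\mathcal D).$$
Hence $\mathbb E[\kappa_\sigma(X,y);|Z|\le(1-\delta)\eta]$ differs from $f_y(\eta)$ by at most $(1+\Gamma)\mathbb P(\mathcal D^c)$ in $L^1(dy)$. The total $L^1$ error is at most $(2+\Gamma)\mathbb P(\mathcal D^c)+2e^{-\eta^2}$, which is below $e^{-c\eta^2}$ for large $M$. □

### A.2 The kernel for a known parameter range

Fix $R>1$ and $a\in(0,\pi/2)$. Put $d=2a/\pi$, $\delta=(1-d)/2$ and
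$$D_0=\{\delta\le\operatorname{Re}w\le R+1,\ |\operatorname{Im}w|\le2\}.$$
For a bounded function $f$ on $\mathbb R$, write $\mathbb E_wf=\mathbb Ef(w+Z/\sqrt N)$. In this subsection, constants $C$ do not depend on $N$.

**Lemma 3.** *For every $N\ge1$ there is a linear map $\mathcal R$, from functions analytic near $D_0$ to bounded Borel functions on $\mathbb R$, such that*
$$\|\mathcal Rg\|_{\mathbb R}\le C\|g\|_{D_0},\qquad\sup_{1\le w\le R}|\mathbb E_w\mathcal Rg-g(w)|\le Ce^{-Na^2/2}\|g\|_{D_0}.$$

*Proof.* For a finitely supported complex measure $\mu$ on $[1,R]$, let $p_\mu$ be the density of $\int\mathcal N(w,1/N)\,\mu(dw)$. Set
$$\|\mu\|_*=\|p_\mu\|_{L^1}+e^{-Na^2/2}\|\mu\|_{\ell^1},\qquad\widehat\mu(s)=\int e^{-Ns(w-1)}\mu(dw).$$
The function $\widehat\mu$ is bounded and analytic on $\operatorname{Re}s\ge0$. Taking the Fourier transform of $p_\mu$ gives $|\widehat\mu(iy)|\le\|p_\mu\|_{L^1}e^{Ny^2/2}$. Also $|\widehat\mu(iy)|\le\|\mu\|_{\ell^1}$. Therefore
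$$|\widehat\mu(iy)|\le\|\mu\|_*\exp(N\min(y^2,a^2)/2)\le\|\mu\|_*e^{N|y|}.\tag{A2}$$
For $s>0$, harmonic majorization yields
$$\log\frac{|\widehat\mu(s)|}{\|\mu\|_*}\le\frac N{2\pi}\int_{\mathbb R}\frac{s\min(y^2,a^2)}{s^2+y^2}\,dy\le Nsd .$$
If $\operatorname{Re}\zeta=\delta$, it follows that
$$\Big|\int\frac{\mu(dw)}{w-\zeta}\Big|=\Big|N\int_0^\infty e^{-Ns(1-\zeta)}\widehat\mu(s)\,ds\Big|\le\frac{\|\mu\|_*}{\delta}.$$
The same bound holds for $\operatorname{Re}\zeta=R+1$, by reflecting $[1,R]$. It also holds for $|\operatorname{Im}\zeta|=2$, by integrating along an imaginary half-axis and using (A2). It thus holds on all of $\partial D_0$.

Apply the Hahn–Banach theorem to the subspace of pairs $(p_\mu,e^{-Na^2/2}\mu)$ in $L^1(\mathbb R)\oplus\ell^1([1,R])$, and evaluate the resulting representation at point masses. For each $\zeta\in\partial D_0$, this gives a function $h_\zeta$ with
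$$\|h_\zeta\|_{\mathbb R}\le1/\delta,\qquad\sup_{1\le w\le R}|\mathbb E_wh_\zeta-(\zeta-w)^{-1}|\le e^{-Na^2/2}/\delta .$$
Divide $\partial D_0$ into finitely many arcs $\mathcal A_j$ of length at most $e^{-Na^2/2}$, and pick $\zeta_j\in\mathcal A_j$. By Cauchy's formula,
$$\mathcal Rg=\frac1{2\pi i}\sum_jh_{\zeta_j}\int_{\mathcal A_j}g(\zeta)\,d\zeta$$
has the required properties. □

The map $\mathcal R$ need not preserve positivity, so we apply it only to an exponentially small residual.

**Lemma 4.** *Let $c\in(0,\pi^2/8)$ and $R>1$. There is $M$ such that, for all large $h$, some Markov kernel maps $\mathcal N(\eta,1)$ to within $e^{-ch^2}$ of $\mathcal N(\log\eta,M^2/h^2)$ in total variation, for every $\eta\in[h,Rh]$.*

*Proof.* Choose $a<\pi/2$ with $a^2/2>c$. Put $N=h^2$ and $w=\eta/h$. After division by $h$, the observation has law $\mathcal N(w,1/N)$.

*Step 1: local inversion.* Let $b=\delta/2$. Every compact subset of the right half-plane lies in a disc with real center whose closure is in that half-plane. We may therefore choose $w_0,\varrho>0$ and $\theta\in(0,1)$ such that, in the coordinate $v=(w-w_0)/\varrho$:

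- the disc $\{|v|\le\theta\}$ contains the $b$-neighborhood of $D_0$;
- the disc $\{|v|\le\theta^{-2}\}$ lies in $\{\operatorname{Re}w>0\}$.

Let $D\subset\{\operatorname{Re}w>0\}$ be a compact rectangle whose interior contains $w+it$ whenever $|v|\le\theta^{-2}$ and $|t|\le2$. For $g$ analytic near $D$, define
$$g_1(w)=\mathbb E\big[g(w+iV/\sqrt N)\,\big|\,|V|\le\sqrt N\big].$$
The mean value argument used in Lemma 2 gives
$$\big|\mathbb E[g_1(w+Z/\sqrt N);|Z|\le b\sqrt N]-g(w)\big|\le Ce^{-Nb^2/2}\|g\|_D,\qquad w\in D_0.\tag{A3}$$

*Step 2: extension to the real line.* Let $P$ be the Taylor polynomial of $g_1$ in $v$ of degree $\ell-1$. Cauchy's estimates give $|P-g_1|\le C\theta^\ell\|g\|_D$ for $|v|\le1/\theta$, and $|P|\le C\max(1,|v|)^\ell\|g\|_D$ everywhere. With $u=v^{2q}$ for a positive integer $q$, set
$$\chi=e^{-\ell u}\sum_{j<\ell}\frac{(\ell u)^j}{j!},\qquad\mathcal Eg=\chi P+(1-\chi)g_1(w_0).$$
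The function $\chi$ is entire and takes values in $[0,1]$ on the real line. It satisfies
$$|\chi|\le\big(e^{1-\operatorname{Re}u}\max(1,|u|)\big)^\ell\quad\text{everywhere},\qquad|1-\chi|\le(e^2|u|)^\ell\quad\text{if }|u|\le1.$$
Fix $q$ so large that $e^2\theta^{2q}\le\theta$, and $u^2e^{1-u}\le\theta$ for all real $u\ge\theta^{-2q}$. We obtain the following three properties.

- (a) On $\{|v|\le\theta\}$, one has $|\mathcal Eg-g_1|\le C\theta^\ell\|g\|_D$.
- (b) At every real point, $\mathcal Eg$ is within $C\theta^\ell\|g\|_D$ of a convex combination of values of $g_1$ at real points with $|v|\le1/\theta$. For $|v|>1/\theta$, this combination is just $g_1(w_0)$.
- (c) On the strip $\{|\operatorname{Im}w|\le3\}$, one has $|\mathcal Eg|\le C_1^\ell\|g\|_D$ for a constant $C_1\ge1$. Indeed, $\operatorname{Re}u\sim|u|$ at infinity in this strip.

*Step 3: correction of the residual.* The function $g_2(w)=g(w)-\mathbb E[\mathcal Eg(w+Z/\sqrt N)]$ is analytic near $D_0$. Take $\ell=\lfloor\beta N\rfloor$, with $\beta>0$ so small that $C_1^\ell e^{-Nb^2/2}\le\theta^\ell$. Then (A3), (a) and (c) give $\|g_2\|_{D_0}\le C\theta^\ell\|g\|_D$.

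Define the linear map $\mathcal Lg=\mathcal Eg+\mathcal Rg_2$. By (b) and Lemma 3,
$$\mathcal L1=1,\qquad\|\mathcal Lg\|_{\mathbb R}\le C\|g\|_D,\qquad\sup_{1\le w\le R}|\mathbb E_w\mathcal Lg-g(w)|\le Ce^{-Na^2/2}\|g\|_D.\tag{A4}$$
Suppose that $g=e^{N\Theta}$, where $\Theta$ is analytic near $D$, real on the real axis, and $\|\Theta\|_D\le\varepsilon$. Lemma 1 and (b) give, on all of $\mathbb R$,
$$\operatorname{Re}\mathcal Lg\ge\tfrac12e^{-\varepsilon N}-C\theta^\ell e^{\varepsilon N}>0\tag{A5}$$
for large $N$, provided $\varepsilon$ is small enough. Fix such an $\varepsilon$ with $\varepsilon<a^2/2-c$.

*Step 4: the kernel.* Let $p_0$ be the density of $\mathcal N(0,1/N)$, and put
$$\Theta_y(w)=\frac{y\log w}M-\frac{\log^2w}{2M^2}.$$
For real $w$, the function $y\mapsto p_0(y)e^{N\Theta_y(w)}$ is the density of $\mathcal N(M^{-1}\log w,1/N)$. Its integral is 1 for complex $w$ as well. For large $M$, one has $\|\Theta_y\|_D\le\varepsilon$ when $|y|\le3$, and the integral over $|y|>3$ is $O(e^{-4N})$ uniformly on $D$.

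By (A5), the function
$$(x,y)\mapsto\mathbb 1\{|y|\le3\}\,p_0(y)\operatorname{Re}\mathcal L(e^{N\Theta_y})(x)$$
is nonnegative. By linearity and the first two parts of (A4), its integral in $y$ is $1+O(e^{-4N})$, uniformly in $x$. Normalize it to obtain a Markov kernel. By the last part of (A4), its output is within $O(e^{-N(a^2/2-\varepsilon)}+e^{-4N})$ of $\mathcal N(M^{-1}\log w,1/N)$ for $w\in[1,R]$. Multiplying the output by $M$ and adding $\log h$ completes the proof. □

## Appendix B Theoretical results and proofs

### B.1 Auxiliary results

**Lemma 5.** *Along any sequence $F_n\in\mathcal F_n$, the law of $\sqrt k(\widehat\gamma/\gamma-1)$ tends to $\mathcal N(0,1)$ in total variation, and*
$$\log(\xi/Y_{n-k,n})=\gamma L+\phi(\gamma)+O_{\mathbb P}(k^{-1/2}),\qquad\overline Y_n/\xi=o_{\mathbb P}(k^{-1/2}).$$
*In particular, (2.2) holds for finite $\eta$, with $X_n$ converging in total variation.*

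*Proof.* Replacing $r$ by 0 changes the law of the sample by at most $k'\delta_n^2\to0$ in squared Hellinger distance. When $r=0$, with probability tending to 1 the top $k+1$ observations are $u(nU_{i,n}/k')^{-\gamma}$, where the $U_{i,n}$ are uniform order statistics. On that event, $\widehat\gamma/\gamma$ equals a mean of $k$ independent standard exponential variables. Scheffé's lemma gives the first claim. We also obtain
$$\log(Y_{n-k,n}/u)=\gamma\log(k'/k)+O_{\mathbb P}(k^{-1/2}).$$

Equation (1.1) reads $(1-2p)\mathbb E(Y-\xi)_+=p(\xi-\mathbb EY)$. Since $L\to\infty$, the left side exceeds the right side at $u$, so $\xi>u$. Integrating the tail gives
$$(\xi/u)^{1/\gamma}\Big(1-\frac{\mathbb EY}\xi\Big)=(1+O(\delta_n+p))\,\frac{k'}{np}\,\frac\gamma{1-\gamma}.$$
Hence $\xi\ge C^{-1}ue^{\gamma L}(1-\gamma)^{-\gamma}$, whereas $\mathbb EY\le2u/(1-\gamma)$. It follows that $\mathbb EY/\xi=O(e^{-\gamma_0L})=o(k^{-1/2})$. Also $p\le e^{-L}=o(k^{-1/2})$. Taking logarithms gives the second claim, and Markov's inequality gives the third.

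For finite $\eta$, one has $\gamma L=L+o(1)$ and $\phi(\gamma)=\frac12\log k-\log\eta+o(1)$, which gives (2.2). □

The next lemma uses Proposition 1(i), whose proof relies only on Lemma 5.

**Lemma 6.** *Let $(A,S)$ be a randomized statistic of $X\sim\mathcal N(\eta,1)$, with $0<S\le\overline S$. Let $\epsilon(\eta)$ be the Kolmogorov distance between the law of $(\log\eta-A)/S$ and $\Phi$, and assume that $\epsilon(\eta)\to0$ as $\eta\to\infty$. Then there is a Gaussian method with $\widehat\sigma_n\le\overline S$ such that:*

- *$e^*(\eta)\le\epsilon(\eta)$ for finite $\eta$, and $e^*(\infty)=0$;*
- *$\widehat\sigma_n\to S$ in distribution along $\eta$-sequences with finite $\eta$;*
- *it coincides with the series method with probability tending to 1 if $\gamma$ stays away from 1.*

*Proof.* Apply $(A,S)$ to $X_n$ and use (4.4). By Lemma 5, $T_n=(\log\eta_n-A)/S+o_{\mathbb P}(1)$, and the law of $X_n$ is within $o(1)$ of $\mathcal N(\eta_n,1)$ in total variation. Both statements are uniform for $\eta_n$ in compact subsets of $(0,\infty)$. By a diagonal argument, they remain uniform on $[1,2\Lambda_n]$ if $\Lambda_n\to\infty$ slowly enough. We may take $\Lambda_n=o(\sqrt k)$.

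Put $\pi_n(x)=\min\{1,(x/\Lambda_n-1)_+\}$. With probability $\pi_n(X_n)$, use instead the series method, with its standard error capped at $\overline S$. For finite $\eta$, this switch occurs with probability tending to 0. If $\gamma$ stays away from 1, it occurs with probability tending to 1.

Suppose finally that $\eta_n\to\infty$. The standard error of the series method then tends to 0 in probability, so the cap is asymptotically inactive. Since $X_n-\eta_n=O_{\mathbb P}(1)$, replacing $\pi_n(X_n)$ by $\pi_n(\eta_n)$ changes probabilities by $o(1)$. The series branch is asymptotically exact by Proposition 1(i). The other branch has positive weight only if $\eta_n\le2\Lambda_n$, and its error is then $\epsilon(\eta_n)+o(1)\to0$. □

We turn to the lower bounds. Define $\mathbb P_{n,0}$ by taking $\gamma=1$. Under this law,
$$\log\frac{d\mathbb P_{n,\eta}}{d\mathbb P_{n,0}}=\frac\eta{\sqrt k}\sum_{Y_i>1}(1-\log Y_i)-\frac{\eta^2}2+o_{\mathbb P}(1),$$
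and $k^{-1/2}\sum_{Y_i>1}(1-\log Y_i)\to\mathcal N(0,1)$.

Let $f_n$ be uniformly bounded statistics. By Prokhorov's theorem and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), every subsequence has a further subsequence along which
$$\mathbb E_{n,\eta}f_n\to\int f(x)\Phi'(x-\eta)\,dx\qquad\text{for all }\eta>0,\tag{B1}$$
for a function $f$ with the same bounds. The Neyman–Pearson lemma then gives, for any events $\mathcal A_n$,
$$\limsup_n\mathbb P_{n,\eta}(\mathcal A_n)\le\Phi(z)\ \Longrightarrow\ \limsup_n\mathbb P_{n,\eta'}(\mathcal A_n)\le\Phi(z+|\eta-\eta'|).\tag{B2}$$
Write $e_0(\eta)=\limsup_n\Delta_n(F_{n,\eta})$. Then $e_0\le e$, and $e_0(\eta)\le E(h)$ for $\eta\ge h$. Let $T_n(\eta)$ denote $T_n$ computed with the expectile of $F_{n,\eta}$.

**Lemma 7.** *Fix $R>1$ and $b_0>0$. With each Gaussian method and each large $h$ one can associate a function $U$, subharmonic on $\{\operatorname{Re}w>0\}$ and possibly identically $-\infty$, and a function $G$ on $(0,\infty)$, with the following properties. The $o(1)$ terms refer to $h\to\infty$ and are uniform in the method.*

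*(a) $U(w)\le(\operatorname{Im}w)^2/2+o(1)$, uniformly in $w$.*

*(b) $U(w)\le-b+o(1)$, uniformly over $w\in[1,R]$ and $b\in[0,b_0]$ such that $e_0(hw)$ and $e_0(hw+1)$ are at most $e^{-bh^2}$.*

*(c) $G(\eta)\ge\overline S^{-2}\liminf_n\mathbb P_{n,\eta}(\widehat\sigma_n\le\overline S)$ for all $\eta>0$ and $\overline S\ge1$.*

*(d) There are absolute constants $C_0,\omega>0$ such that the following holds for fixed $\delta,b>0$ and $\vartheta\in\{0,\pi/4\}$. If $U\le-b+o(1)$ on the segment $\delta e^{i\vartheta}[1,2]$, then*
$$h^{-2}\log G(\delta h)\le C_0\delta^2-\omega b+o(1).$$

*Proof.* Put $W=1/\widehat\sigma_n$ and $B=T_n(h)$. By the expansion of $\xi$ in the proof of Lemma 5,
$$T_n(\eta)=B+Wt_n(\eta),$$
where $t_n(\eta)$ is nonrandom and tends to $\log(\eta/h)$. Let $(\widetilde B,\widetilde W)$ equal $(B,W)$ on $\mathcal G=\{W\le h^4,\ |B|\le h^5\}$, and $(0,1)$ elsewhere.

Apply (B1) along a common subsequence to $\widetilde B^2-1$, $2\widetilde B\widetilde W$ and $\widetilde W^2$. Denote the limits by $G_0$, $G_1$ and $G_2$. Since $|\Phi'(x-\zeta)|=\Phi'(x-\operatorname{Re}\zeta)e^{(\operatorname{Im}\zeta)^2/2}$, they extend to entire functions satisfying
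$$|G_j(hw)|\le h^{10}\exp\big(h^2(\operatorname{Im}w)^2/2\big).\tag{B3}$$
Define
$$\psi(w)=\sum_{j=0}^2G_j(hw)\log^jw,\qquad U(w)=h^{-2}\log\Big|\frac{w\,\psi(w)}{(1+w)^2}\Big|,\qquad G=G_2 .$$
Part (a) follows from (B3), because $w\log^jw/(1+w)^2$ is bounded on the right half-plane. Part (c) holds because $\widetilde W\ge1/\overline S$ whenever $\widehat\sigma_n\le\overline S$.

For (b), let $\eta=hw$. Suppose that $|T_n(\eta)|$ and $|T_n(\eta+1)|$ are at most $h^2$. Subtracting them gives $W\le3Rh^3\le h^4$ for large $n$, and then $|B|\le h^5$. By the coverage assumption and (B2),
$$\limsup_n\mathbb P_{n,\eta}(\mathcal G^c)\le e^{-bh^2+O(h)}.$$
The variables $(\widetilde B+\widetilde Wt_n(\eta))^2$ and $\min(T_n(\eta)^2,4h^{10})$ are bounded by $4h^{10}$ and agree on $\mathcal G$. The expectation of the second differs from $\mathbb E\min(Z^2,4h^{10})$ by at most $4h^{10}\Delta_n(F_{n,\eta})$. Hence $|\psi(w)|\le e^{-bh^2+O(h)}$, which proves (b).

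For (d), consider the entire function
$$g(\zeta)=\sum_{j=0}^2G_j(h\delta e^\zeta)(\log\delta+\zeta)^j.$$
By (B3), $h^{-2}\log|g|\le C_0\delta^2+o(1)$ on $\{|\zeta|\le7\}$, with $C_0=e^{14}/2$. By assumption, $h^{-2}\log|g|\le-b+o(1)$ on $i\vartheta+[0,\log2]$. Harmonic majorization in the slit disc gives
$$h^{-2}\log|g(\zeta)|\le C_0\delta^2-\omega b+o(1)\qquad\text{for }\zeta=0,\pm2\pi i,$$
with an absolute constant $\omega>0$. The conclusion follows from the identity
$$g(2\pi i)+g(-2\pi i)-2g(0)=-8\pi^2G(\delta h).\qquad\square$$

### B.2 Proofs of the main results

*Proof of Proposition 1.* For $i\ge1$, one has $|\phi^{(i)}(\gamma)|\le C_i(1-\gamma)^{-i}$ on $[\gamma_0,1)$, and $\phi^{(i)}(\gamma)\sim(i-1)!\,(1-\gamma)^{-i}$ as $\gamma\to1$. The coefficients of $k^{-j}$ in $V_{12}$ and $V_{22}$ are therefore $O((1-\gamma)^{-2j-1})$ and $O((1-\gamma)^{-2j-2})$. As $\gamma\to1$, the latter is equivalent to $c_j(1-\gamma)^{-2j-2}$, where
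$$c_j=\sum_{i=1}^{2j+1}\frac{\operatorname{Cov}(Z^i,Z^{2j+2-i})}{i(2j+2-i)},\qquad c_0=1,\quad c_1=\frac52 .$$

(i) If $\eta_n\to\infty$, then $(1-\widehat\gamma)/(1-\gamma)\to1$ in probability. Moreover, $L+\phi'(\gamma)$ tends to infinity, is at least a constant multiple of $1/(1-\gamma)$, and is $o(\sqrt k)$. Lemma 5 and the mean value theorem give
$$\log(\widehat\xi_n/\xi)=(L+\phi'(\gamma))\{\widehat\gamma-\gamma+o_{\mathbb P}(k^{-1/2})\}.$$
The terms of order $j\ge1$ in the variance have relative size $O_{\mathbb P}(\eta_n^{-2j})$. Hence $\widehat\sigma_n=\gamma(L+\phi'(\gamma))k^{-1/2}(1+o_{\mathbb P}(1))$, and $T_n\to\mathcal N(0,1)$.

(ii) By (2.2) and $L=o(\sqrt k)$, on $\{X_n>0\}$ the variable $-T_n$ converges in distribution to
$$g(Z)=X\log(X/\eta)\Big(\sum_{j=0}^Jc_jX^{-2j}\Big)^{-1/2},\qquad X=\eta+Z .$$
For large $\eta$, the function $g$ is increasing on $[-\eta/2,\eta/2]$, and $Z$ falls outside this interval with exponentially small probability. For bounded arguments,
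$$g(x)=x+\frac{x^2}{2\eta}-\frac{x^3/6+5x/4}{\eta^2}+O(\eta^{-3}),\qquad g^{-1}(t)=t-\frac{t^2}{2\eta}+\frac{2t^3/3+5t/4}{\eta^2}+O(\eta^{-3}).$$
Expanding $\Phi(g^{-1}(z))-\Phi(g^{-1}(-z))$ gives the result. □

*Proof of Proposition 2.* Suppose that $E^*(h)<1/(40h)$. Put $t=1/(9h)$ and $u_{n,z}=g_n+zs_n-L-\frac12\log k$. By (2.2), under $\mathbb P_{n,\eta}$,
$$\{T_n\ge-z\}=\{u_{n,z}(X_n)\ge-\log\eta+o_{\mathbb P}(1)\}.$$
Let $z\in\{-1,0,1\}$ and $\eta=2h-z-t$. If $\limsup_nu_{n,z}(2h)>-\log\eta$, monotonicity shows that this event has probability at least $\Phi(z+t)-\Phi(2-h)+o(1)$ along a subsequence. For large $h$ this exceeds $\Phi(z)+1/(40h)$, because $\Phi'(1)/9>1/40$. That contradicts the bound on $E^*(h)$.

Together with the symmetric argument at $\eta=2h-z+t$, this gives
$$-\log(2h-z+t)\le\liminf_nu_{n,z}(2h)\le\limsup_nu_{n,z}(2h)\le-\log(2h-z-t).$$
Since $u_{n,1}+u_{n,-1}=2u_{n,0}$, we obtain $(2h-t)^2\le(2h+t)^2-1$. This means $8ht\ge1$, which is false. □

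*Proof of Theorem 1.* (i) Both claims follow if we rule out that, for some $c>1/2$, $e_0(\eta)\le e^{-c\eta^2}$ for all large $\eta$. Suppose that this bound holds. Fix $R$ and put $\varrho=R^2$. Lemma 7(b) gives $U(w)\le-cw^2+o(1)$ on $[1,R]$.

On the half-disc $\{|\zeta|<\varrho,\ \operatorname{Im}\zeta>0\}$, consider the subharmonic function
$$U_1(\zeta)=U(\sqrt\zeta)+\tfrac12\operatorname{Re}\zeta .$$
Lemma 7(a) gives $U_1(\zeta)\le(\operatorname{Re}\sqrt\zeta)^2/2+o(1)$. Up to $o(1)$, its boundary values are therefore at most $\varrho/2$ on the arc, $0$ on $[-\varrho,0]$, $1/2$ on $[0,1]$, and $-(c-1/2)t$ at $t\in[1,\varrho]$.

Seen from $iy$ with $1\le y\le4$, the arc has harmonic measure $(4/\pi)\arctan(y/\varrho)\le6/\varrho$. On the diameter, harmonic measure has density
$$\frac y\pi\Big(\frac1{t^2+y^2}-\frac{\varrho^2}{\varrho^4+t^2y^2}\Big)\ge\frac y\pi\Big(\frac1{t^2+y^2}-\frac1{\varrho^2}\Big).$$
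Harmonic majorization gives
$$U(e^{i\pi/4}\sqrt y)=U_1(iy)\le C-\frac{c-1/2}\pi\log\varrho+o(1),$$
where $C$ does not depend on $R$. If $R$ is large enough, Lemma 7(d) with $\delta=1$ yields $G(h)\le e^{-h^2}$ for large $h$.

On the other hand, choose $\overline S\ge1$ with $\liminf_n\mathbb P_{n,1}(\widehat\sigma_n\le\overline S)\ge1/2$. Lemma 7(c) and (B2), applied to complements, give $G(h)\ge\overline S^{-2}\Phi(1-h)$. This is a contradiction.

(ii) Choose $c_1\in(c,1/2)$, and then $\lambda$ such that $c_1/\nu^2>c$. Let $M_1$ be given by Lemma 2 for $c_1$. Choose $R_0>1$ with $(R_0-1)^2\ge2(1+\lambda^2)$, and put $M'=R_0\nu M_1$ in (4.3).

Conditionally on $X'$, the variable $X''/\nu$ has law $\mathcal N(\eta/\nu,1)$. For large $\eta$, Lemma 2 applies whenever $X'\le R_0\eta$. Thus
$$\epsilon(\eta)\le e^{-c_1\eta^2/\nu^2}+\mathbb P(X'>R_0\eta)\le e^{-c_1\eta^2/\nu^2}+e^{-\eta^2}\le e^{-c\eta^2}.$$
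Also $S\le M'$, and $\eta S\to M'$ in probability as $\eta\to\infty$. Lemma 6 gives all the assertions, with $M=2M'$.

(iii) Let $t\in(0,1)$ satisfy $t^2/2<c(1-t)^2$, and put $\eta'=(1-t)\eta$. For large $\eta$, the event $\{\widehat\sigma_n\le M/\eta,\ |T_n(\eta)|\le2\}$ has lower limiting probability at least $\Phi(-1)$ under $\mathbb P_{n,\eta}$. By (B2), its lower limiting probability under $\mathbb P_{n,\eta'}$ is at least $\Phi(-1-t\eta)$. On this event, $|T_n(\eta')|>\eta|\log(1-t)|/M-3$ for large $n$. Hence
$$\Phi(-1-t\eta)\le2\Phi\big(3-\eta|\log(1-t)|/M\big)+e^{-c(1-t)^2\eta^2}.$$
Letting $\eta\to\infty$ gives $M\ge|\log(1-t)|/t$. It remains to let $t\uparrow\sqrt{2c}/(1+\sqrt{2c})$. □

*Proof of Theorem 2.* (i) Suppose that, along a sequence $h\to\infty$, there are methods with $\widehat\sigma_n\le\overline S(h)$ and $E(h)\le e^{-ch^2}$. Choose $y_0>1$ with $c/y_0>\pi^2/8$. Apply Lemma 7 with $R=y_0\operatorname{artanh}(1/y_0)$.

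Consider the analytic function
$$w(s)=s\arctan(1/s),\qquad\operatorname{Re}s>0 .$$
It tends to 1 at infinity and has boundary values
$$w(iy)=\begin{cases}y\operatorname{artanh}y+i\pi y/2,&|y|<1,\\ y\operatorname{artanh}(1/y),&|y|>1.\end{cases}$$
Near $\pm i$, its real part tends to $+\infty$ and its imaginary part stays bounded. By the maximum principle, $\operatorname{Re}w>0$ and $\operatorname{Im}w$ is bounded. Hence $U\circ w$ is subharmonic and bounded above.

The function $y\operatorname{artanh}(1/y)$ decreases to 1 on $(1,\infty)$. By Lemma 7(a) and (b), the boundary values of $U\circ w$ are thus, up to $o(1)$, at most $\pi^2y^2/8$ for $|y|<1$, at most $0$ for $1<|y|<y_0$, and at most $-c$ for $|y|\ge y_0$. For $s>0$, harmonic majorization gives
$$\begin{aligned}U(w(s))&\le\frac2\pi\Big\{\frac{\pi^2}8\int_0^1\frac{sy^2\,dy}{s^2+y^2}-c\int_{y_0}^\infty\frac{s\,dy}{s^2+y^2}\Big\}+o(1)\\&\le\frac2\pi\Big\{\frac{\pi^2}8s-c\arctan\frac s{y_0}\Big\}+o(1).\end{aligned}$$
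Now $w(s)\sim\pi s/2$ as $s\downarrow0$, and $c/y_0>\pi^2/8$. There are therefore $\beta,\delta_0>0$ such that $U(x)\le-\beta x+o(1)$ uniformly for $0<x\le2\delta_0$.

For fixed $\delta\le\delta_0$, Lemma 7(c) and (d) yield
$$-2h^{-2}\log\overline S(h)\le h^{-2}\log G(\delta h)\le C_0\delta^2-\omega\beta\delta+o(1).$$
The left side tends to 0, while the right side has a negative limit if $\delta$ is small. This is a contradiction.

(ii) Choose $c_1\in(c,\pi^2/8)$, and then $\lambda$ in (4.2) such that $c_1/\nu^2>c$. Take $R_0\ge2$ with $(R_0-1)^2\ge4(1+\lambda^2)$. Let $M_1$ be given by Lemma 4 for $c_1$ and $R=R_0^3$.

Set $H=hR_0^j$, where $j\ge0$ is the smallest integer with $X'<hR_0^{j+2}$. Apply to $X''/\nu$ the kernel of Lemma 4 with $H/\nu$ in place of $h$, and add $\log\nu$ to the output to obtain $A$. Put $S=M_1\nu/H$, so that $S\le M_1\nu/h$.

Let $\eta\ge h$. If $\eta<H$, then $j\ge1$ and $X'\ge R_0H>R_0\eta$. If $\eta>R_0^3H$, then $X'<\eta/R_0$. In both cases,
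$$|X'-\eta|\ge\max\{(R_0-1)h,\ \eta/2\}.$$
Otherwise $\eta\in[H,RH]$, and Lemma 4 applies conditionally on $X'$. Consequently,
$$\epsilon(\eta)\le\mathbb Ee^{-c_1H^2/\nu^2}+\mathbb P\big(|X'-\eta|\ge\max\{(R_0-1)h,\eta/2\}\big).$$
The right side tends to 0 as $\eta\to\infty$. For large $h$ and all $\eta\ge h$, it is at most $e^{-c_1h^2/\nu^2}+e^{-2h^2}\le e^{-ch^2}$.

Lemma 6 now provides a Gaussian method with $\widehat\sigma_n\le M_1\nu/h$. Extracting subsequences along which $\eta_n$ converges in $[h,\infty]$ gives
$$E^*(h)\le\sup_{h\le\eta\le\infty}e^*(\eta)\le e^{-ch^2}.$$
The final assertion of the theorem follows from (i), (ii) and $E\le2E^*$. □
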